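\documentclass[12pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}
\newcommand{\cP}{\mathcal P}
\newcommand{\cT}{\mathcal T}
\newcommand{\cR}{\mathcal R}
\newcommand{\CM}{C_{\mathsf{MPIR}}}

\begin{document}
\title{Private Inner Product Retrieval: Asymptotic Equivalence with Multi-Message PIR\\ and the Exact Convergence Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A user wants $P$ of the $M=K(K+1)/2$ inner products of $K$ independent uniform files in $\F_q^L$, and must hide the request from each of $N\ge2$ replicated, non-colluding servers. Mousavi, Maddah-Ali and Mirmohseni placed the capacity between two bounds for multi-message private information retrieval (MPIR), up to an error $O(|\lambda_2|^{L-1})$ with an unspecified eigenvalue $\lambda_2$. Their bounds meet when $P\ge M/2$ or $P$ divides $M$.

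We allow coding over a batch of independent databases, as is usual in private computation. We prove that for all $K,P,N,q$ the capacity converges, as $L\to\infty$, to the MPIR capacity itself, including in the cases where the latter is unknown. The optimal download differs from its limit by $\Theta(|\lambda_2|^{2L})$, which is $\Theta(q^{-L})$ for odd $q$ and $\Theta(q^{-2L})$ for even $q$. The capacity converges with this exponent uniformly in $K$, and no better uniform exponent is possible. For $P=M-1$ we find the capacity exactly at every file length. Finally, for every fixed $L$ and $q\to\infty$, we bound the capacity within a factor $4/3$, with or without batching.
\end{abstract}

\section{Introduction}
\label{sec:intro}
A learner who trains a model on remote data reveals a great deal by the choice of what to download. Many learning methods work mainly with the inner products of the samples. For this reason Mousavi, Maddah-Ali and Mirmohseni~\cite{MMM} asked how much must be downloaded to obtain $P$ inner products while hiding which ones are wanted.

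The problem belongs to private information retrieval (PIR). Sun and Jafar~\cite{SJ} found the capacity for one of several independent messages. Banawan and Ulukus~\cite{BU} bounded the capacity $\CM$ for $P$ of $M$ independent messages by explicit numbers $\underline R\le\CM\le\overline R$, which agree if $P\ge M/2$ or $P\mid M$. With $M=K(K+1)/2$, the main theorem of~\cite{MMM} is\footnote{The two bars are interchanged in the displayed statement of~\cite[Theorem~1]{MMM}. We quote the form that its proof derives. The achievability there assumes that $q$ is large.}
\begin{equation}\label{eq:old}
1/\overline R-O(|\lambda_2|^{L-1})\le 1/C\le 1/\underline R,
\end{equation}
where $\lambda_2$ is the second eigenvalue of a Markov chain. Heidarzadeh, Wang and Sprintson~\cite{HWS} later improved $\underline R$ for some parameters, and noted that their schemes also apply to inner products.

Dependent messages have been studied mostly for $P=1$. The capacity is known for linear functions and for two arbitrary functions~\cite{SJPC}, and for monomials over large fields~\cite{YLR}. General upper and lower bounds are given in~\cite{CWJ,OLRK}. A converse for servers that store more than the requested functions appears in~\cite{AN}. For $P>1$, Gholami \emph{et al.}~\cite{GWJ} determine the capacity for linear functions within a factor $2$.

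In this paper we compare the inner product problem directly with the optimum of MPIR, without knowing an optimal scheme. We show that every scheme for dependent messages can be turned into a scheme for independent ones, at a loss given by the entropy deficiency of the messages. This replaces both sides of~\eqref{eq:old} by $1/\CM$ and squares the error term. We then show that a non-uniform message always saves download in proportion to its deficiency, so the new order of the error is exact. For this we compress the answers of different servers jointly. The same tool gives an exact capacity at every finite $L$ when $P=M-1$.

We do not evaluate $\CM$ in its open cases. Our result shows that evaluating it and finding the limiting capacity of inner product retrieval are the same problem.

Section~\ref{sec:back} describes the questions left by~\eqref{eq:old}. Section~\ref{sec:problem} gives the model and Section~\ref{sec:prelim} the facts we quote. The results are in Section~\ref{sec:main} and the proofs in Section~\ref{sec:proof}.

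\section{Background and Motivation}
\label{sec:back}
The dual forms of support vector machines, least-squares regression and principal component analysis are written in terms of the Gram matrix of the samples~\cite[Section~II]{MMM}. The entries of this matrix are neither independent nor all uniform. Three questions about the effect of this remain after~\eqref{eq:old}.

1. \emph{The limit}: When $\underline R<\overline R$, the bounds do not show that $C$ has a limit. The converse in~\cite{MMM} adapts one particular MPIR converse, so a different converse would need a new adaptation.

2. \emph{The speed}: Neither $\lambda_2$ nor the constant in the error term is given, and the constant may depend on $K$. One cannot tell how long the files have to be.

3. \emph{Short files}: If $L<K$, the Gram matrix is singular and its entries are far from independent. An expansion for large $L$ says nothing about this case.

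\section{Problem Statement}
\label{sec:problem}
Logarithms are natural and $[m]=\{1,\dots,m\}$. Throughout, $K\ge2$, $N\ge2$, $1\le P\le M$, and $q$ is a prime power. The files $W_1,\dots,W_K$ are independent and uniform on $\F_q^L$. Let $\cT$ be the set of the $M$ unordered pairs $\{i,j\}$ from $[K]$, with $i=j$ allowed. Put $X_{ij}=\langle W_i,W_j\rangle$, $X_S=(X_e)_{e\in S}$ and $X=X_\cT$.

We define schemes for any tuple $Y=(Y_1,\dots,Y_m)$ of functions of a finite-valued database. In a scheme with \emph{batch size} $n$, all servers store the same $n$ independent copies of the database. A demand is a set $\cP\subseteq[m]$ of size $\min(P,m)$. The user draws queries $Q=(Q_1,\dots,Q_N)$, independently of the data, from a law that depends on $\cP$. Server $j$ returns a function $A_j$ of $Q_j$ and the data. We write $A=(A_1,\dots,A_N)$.

{\bf (i) Correctness Condition:} $H(Y_\cP^n\mid A,Q)=0$ for every demand $\cP$.

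{\bf (ii) Privacy Condition:} For each $j$, the law of $Q_j$ does not depend on $\cP$. Hence neither does the joint law of $Q_j$, $A_j$ and the data.

The cost of a scheme is $\frac1n\sum_jH(A_j)$, and $D(Y)$ is its infimum over all schemes and batch sizes. The optimal download and the capacity of inner product retrieval are
\[
D=D(X),\qquad C=\min_{|\cP|=P}H(X_\cP)/D .
\]

The formulation in~\cite{MMM} is written for $n=1$. Its achievability uses the scheme of~\cite{BU}, which cuts each message into pieces, and this needs either a large field or a batch. We use batches, as in~\cite{SJPC,CWJ,OLRK}, and write $C_1$ for the capacity with $n=1$. Since $C_1\le C$, all our converses hold for $C_1$. Theorem~\ref{th:field} gives achievability for $C_1$ over large fields.

\section{Preliminary}
\label{sec:prelim}
Fix $P$ and $N$. Define $d_m$ so that $d_m\log2$ is the value of $D$ for $m$ independent fair bits, and put $d_0=0$ and $d_\infty=PN/(N-1)$. The MPIR capacity is
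\[
\CM=P/d_M .
\]
By Lemmas~\ref{lem:lower} and~\ref{lem:upper} below, any other uniform alphabet gives the same number. Clearly $d_m=m$ for $m\le P$. Banawan and Ulukus~\cite[Theorem~1 and Corollary~3]{BU} proved
\begin{equation}\label{eq:BU}
d_m=P+\frac{m-P}{N}\quad(P\le m\le2P),\qquad d_{tP}=d_\infty(1-N^{-t})\quad(t\in\mathbb N).
\end{equation}
As $d_m$ is nondecreasing,
\begin{equation}\label{eq:dm}
d_\infty(1-N^{-\lfloor m/P\rfloor})\le d_m\le d_\infty(1-N^{-\lceil m/P\rceil}).
\end{equation}

We also use two standard facts~\cite{CT}. The first is Han's inequality: if $H(Z_S)$ depends only on $|S|$ for $S\subseteq[m]$, then $H(Z_S)\ge|S|H(Z_{[m]})/m$. The same holds for conditional entropies. The second is the Slepian--Wolf theorem~\cite{SW}: if jointly memoryless finite sources $A_1,\dots,A_N$ are binned independently at random, at rates with $\sum_{j\in J}R_j>H(A_J\mid A_{J^c})$ for all $J\ne\emptyset$, then the expected probability of a joint decoding error tends to zero.

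\section{Main Results}
\label{sec:main}
The \emph{deficiency} of $S\subseteq\cT$ is $\delta(S)=|S|\log q-H(X_S)$. It is nonnegative and increases with $S$. Put
\[
\Delta=\delta(\cT),\qquad
\lambda=\begin{cases}q^{-1/2},&q\text{ odd},\\ q^{-1},&q\text{ even}.\end{cases}
\]
Lemma~\ref{lem:fourier} shows that $\lambda$ is the number $|\lambda_2|$ in~\eqref{eq:old}.

\begin{theorem}\label{th:main}
For all $K,P,N,q$ and every $L\ge1$,
\begin{gather}
\tfrac12N^{-\lceil M/P\rceil}\lambda^{2L}\le d_M\log q-D\le\frac{d_M}{M}\,\Delta,\label{eq:D}\\
1-\frac{\Delta}{P\log q}\le\frac{C}{\CM}\le\Big(1-\frac{\Delta}{M\log q}\Big)^{-1}.\label{eq:C}
\end{gather}
If $L\ge K$, then $\Delta\le6\lambda^{2(L-K)}$.
\end{theorem}

\begin{corollary}\label{cor:limit}
For all fixed $K,P,N,q$, as $L\to\infty$,
\[
d_M\log q-D=\Theta(\lambda^{2L}),\qquad \frac1C=\frac1{\CM}+O(\lambda^{2L}).
\]
\end{corollary}

Thus every upper or lower bound on $\CM$, however it is proved, holds for $C$ up to $O(\lambda^{2L})$. The exponent persists when the number of files is unrestricted.

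\begin{corollary}\label{cor:uniform}
Fix $P,N,q$. There are constants $a_1,a_2>0$ such that for all large $L$,
\[
a_1\lambda^{2L}\le\sup_{K:\,M\ge P}|C-\CM|\le\lambda^{2L-a_2\sqrt L}.
\]
\end{corollary}

The proof also shows that $C<1-1/N<\CM$ when $q$ and $L\ge2$ are fixed and $K$ is large. So over a fixed field an error term is needed on the achievability side as well.

For large demands we have sharper bounds at every file length.

\begin{theorem}\label{th:exact}
Let $P\ge M/2$. Given $\cP$, let $\cR$ contain each element of $\cT\setminus\cP$ independently with probability $1/N$. For every $q$ and $L$,
\begin{equation}\label{eq:half}
\max_\cP\Big\{H(X_\cP)+\frac{H(X\mid X_\cP)}N\Big\}\le D\le\max_\cP\E_\cR H(X_{\cP\cup\cR}).
\end{equation}
In particular $d_M\log q-D\ge N^{P-M}\Delta$. If $P=M-1$, the bounds in~\eqref{eq:half} coincide, and
\begin{equation}\label{eq:exact}
C=\frac{N\min_eH(X_{\cT\setminus e})}{(N-1)\max_eH(X_{\cT\setminus e})+H(X)} .
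\end{equation}
\end{theorem}

Together with~\eqref{eq:D}, this shows that for $P\ge M/2$ the saving $d_M\log q-D$ has order $\Delta$, with constants that depend on neither $q$ nor $L$.

Our last result covers all demands and all file lengths over large fields. List the cells $(i,j)$, $j\le i$, of a triangular array row by row: $(1,1),(2,1),(2,2),(3,1),\dots$. Let $r(m)$ be the number of the first $m$ cells that have $j\le L$. Thus $r(M)=M$ if $L\ge K$, and otherwise $r(M)=KL-\binom L2$, the dimension of the symmetric matrices of rank at most $L$ (see, e.g.,~\cite{BDG}).

\begin{theorem}\label{th:field}
Fix $K,P,N,L$. As $q\to\infty$,
\begin{equation}\label{eq:field}
\frac{r(P)}{\min\{r(M),d_M\}}-o(1)\le C_1\le C\le\frac{r(P)}{d_{r(M)}}+o(1).
\end{equation}
The two main terms differ by a factor of at most $4/3$. They are equal if $P\ge r(M)$. If $L\ge K$, both equal $\CM$, and the convergence is uniform over $L\ge K$.
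\end{theorem}

\section{Proof}
\label{sec:proof}
We first estimate the deficiencies. The method, Fourier analysis with quadratic Gauss sums, is classical~\cite{LN}. It is applied to Gram matrices in, for example,~\cite[Section~6.4]{Xi}.

\begin{lemma}\label{lem:fourier}
The following hold.
\begin{enumerate}
\item[(a)] The eigenvalue in~\eqref{eq:old} satisfies $|\lambda_2|=\lambda$.
\item[(b)] If $L\ge K$, then $\Delta\le6\lambda^{2(L-K)}$.
\item[(c)] Let $\delta_{11}$ and $\delta_{12}$ be the deficiencies of $X_{11}$ and $X_{12}$. For odd $q$, we have $\delta_{11}\ge\lambda^{2L}/2$ and $\delta_{12}\le(q-1)\lambda^{4L}$. For even $q$, we have $\delta_{12}\ge\lambda^{2L}/2$ and $\delta_{11}=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\psi$ be a nontrivial additive character of $\F_q$. For $b\in\F_q^\cT$ put $F_b(w)=\sum_{i\le j}b_{ij}w_iw_j$ and $g(b)=\E\psi(F_b(w))$, with $w$ uniform on $\F_q^K$. The vector $X$ is a sum of $L$ independent copies of $(w_iw_j)_{i\le j}$, so $\E\psi(b\cdot X)=g(b)^L$. The Markov chain of~\cite{MMM} is the random walk with this step, and its eigenvalues are the numbers $g(b)$. Relative entropy is at most the $\chi^2$-divergence, so Parseval's identity gives
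\begin{equation}\label{eq:chi}
\delta(S)\le\sum_{b\ne0,\ \operatorname{supp}b\subseteq S}|g(b)|^{2L}.
\end{equation}

Let $V$ be the radical of the bilinear form $B(x,y)=F_b(x+y)-F_b(x)-F_b(y)$, and let $\rho$ be its codimension. Then
\[
|g(b)|^2=\E_{x,y}\psi\big(F_b(y)+B(x,y)\big)=q^{-K}\sum_{y\in V}\psi(F_b(y)).
\]
The map $F_b$ is additive on $V$. For odd $q$ it vanishes there. For even $q$ every scalar is a square, so it either vanishes on $V$ or maps $V$ onto $\F_q$. Hence $|g(b)|^2=q^{-\rho}$ if $F_b$ vanishes on $V$, and $g(b)=0$ otherwise.

Put $\sigma=1$ for odd $q$ and $\sigma=2$ for even $q$, so that $\lambda^2=q^{-\sigma}$. If $b\ne0$ and $g(b)\ne0$, then $\rho\ge1$. For even $q$ the form $B$ is alternating, so $\rho$ is even. Thus $\rho\ge\sigma$ in both cases. Equality holds for $w_1^2$ when $q$ is odd and for $w_1w_2$ when $q$ is even. This proves (a).

A form with $g(b)\ne0$ descends to $\F_q^K/V$. There are at most $4q^{\rho(K-\rho)}$ subspaces of codimension $\rho$, since $\prod_{i\ge1}(1-2^{-i})>1/4$. Each quotient carries $q^{\rho(\rho+1)/2}$ quadratic forms. For $L\ge K$, \eqref{eq:chi} therefore gives
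\[
\Delta\le4\sum_{\rho\ge\sigma}q^{\rho(K-L)-\rho(\rho-1)/2}\le4\lambda^{2(L-K)}\sum_{\rho\ge\sigma}q^{-\rho(\rho-1)/2}.
\]
The last sum is below $3/2$ for both parities, which proves (b).

For a single entry $e$, the quantity $|\E\psi(X_e)|$ is at most the $\ell_1$ distance from the law of $X_e$ to the uniform law. Pinsker's inequality gives $\delta(\{e\})\ge|\E\psi(X_e)|^2/2$, and the lower bounds in (c) follow. The upper bounds follow from~\eqref{eq:chi}: nonzero multiples of $w_1w_2$ have $\rho=2$, and for even $q$ nonzero multiples of $w_1^2$ have $g=0$.
\end{proof}

The next four lemmas hold for every finite-valued tuple $Y=(Y_1,\dots,Y_m)$. Call $\frac1n\sum_jH(A_j\mid Q_j)$ the \emph{conditional cost} of a scheme.

\begin{lemma}\label{lem:normal}
$D(Y)$ is the infimum of the conditional cost over schemes that have finitely many queries and whose answers depend on the data only through $Y^n$. The infimum is unchanged if the servers also share an independent finite-valued seed.
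\end{lemma}

\begin{proof}
The data can be generated from $Y^n$ and an independent finite-valued seed $\Omega$, namely a table holding one conditional sample for each value of $Y^n$. We include any further shared seed in $\Omega$. Since $H(A_j)\ge H(A_j\mid Q_j)\ge H(A_j\mid Q_j,\Omega)$, some fixed value of $\Omega$ gives a scheme whose conditional cost is no larger. This scheme is still correct and private.

Replace each query by the partition of the support of $Y^n$ that its answer induces, and replace the answer by the cell containing $Y^n$. This keeps correctness, privacy and conditional cost, and leaves finitely many queries.

Conversely, use such a scheme on $t$ batches with the same queries. The answer of server $j$ has entropy at most $H(Q_j)+tH(A_j\mid Q_j)$. Let $t\to\infty$.
\end{proof}

So $D(Y)$ depends only on the law of $Y$. It is invariant under relabeling and does not increase when messages are removed. If $Y$ and $Y'$ are independent, the tuple of pairs $(Y_k,Y'_k)$ has download at most $D(Y)+D(Y')$.

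The following lemma is our converse. Its hashing step is the random binning argument of Yassaee, Aref and Gohari~\cite{YAG}, which we include for completeness.

\begin{lemma}\label{lem:lower}
$D(Y)\ge d_mH(Y)/m$.
\end{lemma}

\begin{proof}
Assume $H(Y)>0$. Take an independent copy $Y^\pi$ for each permutation $\pi$ of $[m]$, and put $Z_k=(Y^\pi_{\pi(k)})_\pi$. Then $D(Z)\le m!\,D(Y)$ and $H(Z)=m!\,H(Y)$, so it suffices to prove the lemma for $Z$. Han's inequality gives $H(Z_S)\ge|S|H(Z)/m$.

Fix $0<\alpha<\beta<H(Z)/m$ and put $\ell=\lfloor n\alpha/\log2\rfloor$. Choose independent uniformly random maps $\varphi_k$ into $\{0,1\}^\ell$, and let $U_k=\varphi_k(Z_k^n)$. Let $\mathcal G$ be the set of $z$ with $\Pr[Z_S^n=z_S]\le e^{-n|S|\beta}$ for all $S\ne\emptyset$. Its probability $\theta$ tends to $1$ by the law of large numbers.

Put $p(u)=\Pr[Z^n\in\mathcal G,\,U=u]$. Two sequences that agree exactly on the messages in $S$ have equal hashes with probability $2^{-\ell(m-|S|)}$. By Cauchy--Schwarz, and then by grouping pairs according to $S$,
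\[
\E_\varphi\Big(\sum_u|p(u)-\theta2^{-m\ell}|\Big)^2
\le2^{m\ell}\,\E_\varphi\sum_up(u)^2-\theta^2
\le\sum_{S\ne\emptyset}e^{-n|S|(\beta-\alpha)}\longrightarrow0.
\]
So we can fix maps for which $U$ is within total variation $o(1)$ of uniform.

Take a scheme for $Z$ as in Lemma~\ref{lem:normal}, with conditional cost $c$. Repeating it with the same queries gives batch size $n\to\infty$ at the same conditional cost. We use it to retrieve independent uniform $\ell$-bit messages $U'=(U'_1,\dots,U'_m)$. With a shared seed, the servers draw a common $Z'$ from the law of $Z^n$ given $U=U'$, and answer as if they stored $Z'$. The user decodes $Z'_k$ and computes $U'_k=\varphi_k(Z'_k)$ for $k\in\cP$. If $U'$ lies outside the support of $U$, the servers instead send $U'$ with a flag. The scheme has no errors, and its queries are unchanged.

For each query, the new answer is within total variation $o(1)$ of the old one, and both take $e^{O(n)}$ values. Their entropies thus differ by $o(n)$. Lemma~\ref{lem:normal} gives $d_m\ell\log2\le nc+o(n)$, so $c\ge d_m\alpha$. Let $\alpha\to H(Z)/m$.
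\end{proof}

For $P=1$, a weighted sum of the following kind appears in~\cite[Theorem~2]{OLRK}.

\begin{lemma}\label{lem:upper}
(a) Fix $k$ and $\eta>0$. For $k$ strings of $\ell$ bits with any joint law, there is a scheme of batch size one and cost at most $(d_k+\eta)\ell\log2+O(1)$. The constant depends on neither $\ell$ nor the law.

(b) If $H(Y_1)\ge\dots\ge H(Y_m)$, then $D(Y)\le\sum_{k=1}^m(d_k-d_{k-1})H(Y_k)$.
\end{lemma}

\begin{proof}
(a) Take a scheme for $k$ fair bits with finitely many queries $Q^0$ and conditional cost at most $(d_k+\eta)\log2$. Pad the strings to a multiple of its batch size. The user draws $k$ independent uniform masks and sends them to all servers. The servers add the masks to the strings and answer $Q^0$ on every block. The user decodes and removes the masks. The masked strings are uniform and independent of $Q^0$, so $H(A_j)\le H(Q_j^0)+H(A_j\mid Q_j^0)$ gives the claim.

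(b) Encode $Y_k^n$ by $\ell_k=\lceil n(H(Y_k)+\eta)/\log2\rceil$ bits, injectively on a set of probability $1-o(1)$. Put $\ell_{m+1}=0$. Cut the encodings into layers, where layer $k$ holds $\ell_k-\ell_{k+1}$ bits of each of the first $k$ messages. Apply (a) independently to each layer, demanding any subset of $[k]$ of size $\min(P,k)$ that contains $\cP\cap[k]$.

If some $Y_k^n$ falls outside its set, server $1$ appends $Y^n$, and otherwise it appends a blank. This adds entropy $o(n)$ and removes all errors. The total download is at most $\sum_k(d_k+\eta)(\ell_k-\ell_{k+1})\log2+o(n)$. Sum by parts, divide by $n$, and let $n\to\infty$ and then $\eta\to0$.
\end{proof}

Next we show that the user need only pay for the joint entropy of the answers. Slepian--Wolf coding does not apply directly, because each server knows only its own query and because no error is allowed.

\begin{lemma}\label{lem:joint}
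If a scheme for $Y$ with batch size $n$ and finitely many queries has $H(A\mid Q)\le nc$ for every demand, then $D(Y)\le c$.
\end{lemma}

\begin{proof}
Fix the answer functions and, for each demand, the set of query tuples that it uses. The families of query laws on these sets that satisfy privacy form a polytope with rational vertices, and $H(A\mid Q)$ is linear in the law. After an arbitrarily small increase of $c$, we may therefore assume that all query probabilities are rational.

Let the user assign the $N$ roles to the servers by a uniformly random permutation, and tell each server its role. The pairs $(Q_j,A_j)$ are now exchangeable, so Han's inequality gives
\begin{equation}\label{eq:sw}
H(A_J\mid A_{J^c},Q)\le|J|\,nc/N\qquad(J\subseteq[N]).
\end{equation}

Let $t$ be a common denominator of the query probabilities for all demands. The user lists each query tuple $\kappa$ exactly $t\Pr[Q=\kappa]$ times, shuffles the list uniformly, and uses its entries on $t$ independent batches. Each server sees a uniformly shuffled multiset that does not depend on the demand, so privacy holds. By~\eqref{eq:sw}, for \emph{every} realization of the list, the answers $\tilde A$ on these $t$ batches satisfy $H(\tilde A_J\mid\tilde A_{J^c})\le|J|\,tnc/N$.

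Repeat this $s$ times with the same list. Each server bins its answers at rate $tn(c+\eta)/N$ per repetition. The binning maps are chosen independently for each server and each value of its own query. There are finitely many lists, and their number does not depend on $s$. By the Slepian--Wolf theorem and a union bound, we can fix the maps so that the set $\mathcal B$ of data on which decoding fails for at least one list has probability $o(1)$ as $s\to\infty$.

Membership in $\mathcal B$ depends only on the data, so server $1$ can test it. It appends all the messages if the data lie in $\mathcal B$, and a blank otherwise. The resulting scheme is correct and private, and its cost is at most $c+\eta+o(1)$.
\end{proof}

We deduce that each additional message strictly increases the MPIR download.

\begin{lemma}\label{lem:step}
For $1\le k\le M$, we have $d_k-d_{k-1}\ge N^{-\lceil M/P\rceil}$.
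\end{lemma}

\begin{proof}
For $k\le P$ the difference is $1$. Let $k>P$, and take a scheme with finitely many queries for independent uniform messages $U_1,\dots,U_k$. Measure entropy in units of one message, and put $c=\sum_jH(A_j\mid Q_j)$.

Let the user relabel the messages by a uniformly random permutation that is announced to all servers. This keeps privacy and the value of $c$. Now $\frac1N\sum_jI(U_S;A_j\mid Q_j)$ is independent of the demand and depends only on $|S|$. Call it $h(|S|)$. Since $I(U_S;A_j\mid Q_j)=|S|-H(U_S\mid A_j,Q_j)$ is supermodular in $S$, the function $h$ is convex, and $h(0)=0$. Correctness gives
\[
c\ge H(A\mid Q)=P+H(A\mid U_\cP,Q)\ge P+\frac1N\sum_jH(A_j\mid U_\cP,Q_j)=P+\frac cN-h(P).
\]
Thus $h(P)/P\ge1-c/d_\infty$. For any demand $\cP\subseteq[k-1]$,
\begin{align*}
I(U_k;A\mid Q)=I(U_k;A,U_\cP\mid Q)&\ge\frac1N\sum_jI(U_k;A_j\mid U_\cP,Q_j)\\
&=h(P+1)-h(P)\ge\frac{h(P)}P\ge1-\frac c{d_\infty}.
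\end{align*}

To get a scheme for $k-1$ messages, let the user draw $U_k$ and include it in every query. For every demand, the joint entropy of the answers given the new queries is $H(A\mid Q,U_k)\le c-(1-c/d_\infty)$. By Lemma~\ref{lem:joint}, this bounds $d_{k-1}$. Letting $c\to d_k$ gives $d_k-d_{k-1}\ge1-d_k/d_\infty$, and~\eqref{eq:dm} finishes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}
\emph{Achievability:} Order the inner products as $e_1,\dots,e_M$ by decreasing entropy. Lemmas~\ref{lem:upper}(b), \ref{lem:step} and~\ref{lem:fourier}(c) give
\[
d_M\log q-D\ge\sum_{k=1}^M(d_k-d_{k-1})\,\delta(\{e_k\})\ge\tfrac12N^{-\lceil M/P\rceil}\lambda^{2L}.
\]

\emph{Converse:} Lemma~\ref{lem:lower} gives $D\ge d_MH(X)/M=d_M(\log q-\Delta/M)$.

This proves~\eqref{eq:D}. Every demand satisfies $P\log q-\Delta\le H(X_\cP)\le P\log q$, and~\eqref{eq:C} follows. The bound on $\Delta$ is Lemma~\ref{lem:fourier}(b). Corollary~\ref{cor:limit} is immediate.\qed

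\subsection{Proof of Corollary~\ref{cor:uniform}}
Put $k=\lceil a\sqrt L\rceil$ and $m=k(k+1)/2$, with the constant $a$ so large that $N^{-\lfloor m/P\rfloor}\le\lambda^{2L}$. For large $L$ we have $2P\le k\le L$, and $\varepsilon=6\lambda^{2(L-k)}$ tends to zero.

If $K\le k$, Theorem~\ref{th:main} gives $C/\CM=1+O(\varepsilon)$. Let $K>k$. A demand involves at most $2P$ files, so its deficiency is at most $\varepsilon$. Keeping only the inner products of the first $k$ files, and using~\eqref{eq:D} and~\eqref{eq:dm}, we get
\[
d_M\log q\ge D\ge d_m(\log q-\varepsilon)\ge(1-\lambda^{2L})\,d_M(\log q-\varepsilon).
\]
Again $C/\CM=1+O(\varepsilon)$, with a constant independent of $K$. This proves the upper bound.

For the lower bound, let $h_-$ and $h_+$ be the smaller and the larger of $H(X_{11})$ and $H(X_{12})$. There are $\lfloor K/2\rfloor$ independent entries of entropy $h_+$, so $D\ge d_{\lfloor K/2\rfloor}h_+$ by Lemma~\ref{lem:lower}. For $K\ge2P$, some demand has entropy $Ph_-$. Hence
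\[
\limsup_{K\to\infty}C\le(1-1/N)\,h_-/h_+ ,
\]
whereas $\CM>1-1/N$ for all $K$. By Lemma~\ref{lem:fourier}(c), $h_+-h_-\ge\lambda^{2L}/4$ for $L\ge2$. As $h_+\le\log q$, we may take $a_1=(1-1/N)/(4\log q)$.\qed

\subsection{Proof of Theorem~\ref{th:exact}}
\emph{Achievability:} We apply Lemma~\ref{lem:joint} to the MDS scheme of~\cite[Section~4]{BU}. Choose $s$ with $q^s\ge M$ and let $n=N^2s$. Cut the batch into $N^2$ blocks, so that each block of $X_e^n$ is an element of $\F_{q^s}$. Independently for each $e$, the user labels these elements as $x_e(i,j)$, $i,j\in[N]$, uniformly at random.

Let $G$ be a $P\times M$ Vandermonde matrix with distinct nodes in $\F_{q^s}$. Server $j$ is asked for $x_e(j,j)$ for all $e$. For each $i\ne j$ it is also asked for $Gv$, where
\[
v_e=x_e(i,j)\ \text{ for }e\in\cP,\qquad v_e=x_e(i,i)\ \text{ for }e\notin\cP .
\]
The query names block positions and not labels. For each $e$ it consists of $N$ distinct uniformly random positions, independently across $e$, whatever the demand is. So the scheme is private.

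The user receives every $x_e(i,i)$ from server $i$ and cancels the undesired terms. Any $P$ columns of $G$ are independent, so all desired blocks can be recovered.

Given $Q$, the answers are functions of $X_\cP^n$ and the blocks $x_e(i,i)$ with $e\notin\cP$. A given block has a label of the form $(i,i)$ with probability $1/N$, independently across $e$. Hence $H(A\mid Q)\le n\,\E_\cR H(X_{\cP\cup\cR})$, and Lemma~\ref{lem:joint} gives the upper bound in~\eqref{eq:half}.

\emph{Converse:} This is the usual argument of~\cite{SJ,BU}. A scheme of conditional cost $c$ satisfies
\[
nc\ge H(A\mid Q)\ge nH(X_\cP)+\frac1N\sum_jH(A_j\mid X_\cP^n,Q_j).
\]
By privacy, the last sum is unchanged if the queries are drawn for a demand containing $\cT\setminus\cP$. Such a demand exists because $P\ge M/2$. For that demand the sum is at least $H(A\mid X_\cP^n,Q)\ge nH(X\mid X_\cP)$. This proves~\eqref{eq:half}.

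By~\eqref{eq:BU}, $\E|\cP\cup\cR|=d_M$. Also $\cP\cup\cR=\cT$ with probability $N^{P-M}$. So the upper bound is at most $d_M\log q-N^{P-M}\Delta$. If $P=M-1$, both expressions being maximized in~\eqref{eq:half} equal $(1-1/N)H(X_\cP)+H(X)/N$, which gives~\eqref{eq:exact}.\qed

\subsection{Proof of Theorem~\ref{th:field}}
\begin{lemma}\label{lem:rank}
Fix $K,L$ and let $q\to\infty$. For $1\le m\le M$,
\[
\min_{|S|=m}H(X_S)=(r(m)+o(1))\log q .
\]
The set $S_0$ of the $r(M)$ cells in the first $L$ columns has $H(X_{S_0})=(r(M)-o(1))\log q$.
\end{lemma}

\begin{proof}
Let $E$ be a set of $t\le L$ pairs that all contain $v$. We claim that
\begin{equation}\label{eq:star}
H\big(X_E\mid(W_i)_{i\ne v}\big)\ge(t-o(1))\log q .
\end{equation}
The other files occurring in $E$ are linearly independent with probability $1-O(1/q)$, and then their inner products with $W_v$ are jointly uniform. This proves the claim if $\{v,v\}\notin E$.

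Otherwise there are $t-1<L$ such files. Their orthogonal complement is nonzero, and its law is invariant under $\mathrm{GL}_L(\F_q)$. A uniformly chosen nonzero vector $z$ in it is therefore uniform on $\F_q^L\setminus\{0\}$, so $\langle z,z\rangle\ne0$ with probability at least $1-2/q$. On each line with such a direction $z$, the $t-1$ linear forms are constant and $\langle W_v,W_v\rangle$ is a polynomial of degree two. Every value of $X_E$ then has conditional probability at most $2q^{-t}$. This proves~\eqref{eq:star}. Applying it row by row gives the statement about $S_0$.

We prove $H(X_S)\ge(r(m)-o(1))\log q$ by induction on $m=|S|$, with $r(0)=0$. Regard $S$ as a graph with loops, where the degree of a vertex is the number of pairs containing it. Let $v$ have the least positive degree $t$. By induction and~\eqref{eq:star},
\[
H(X_S)\ge\big(r(m-t)+\min(t,L)-o(1)\big)\log q .
\]
At least $t$ vertices have degree at least $t$, and any two of them share at most one pair. So $m\ge t^2-\binom t2=t(t+1)/2$. The cells numbered $m-t+1,\dots,m$ therefore lie in rows of length at least $t$. Being $t$ consecutive cells, they lie in distinct columns. Thus $r(m)-r(m-t)\le\min(t,L)$, which completes the induction.

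For the upper bound take the first $m$ cells. There is nothing to prove if they lie in the first $L$ rows. Otherwise, with probability $1-O(1/q)$, the files $W_1,\dots,W_L$ form a basis and their Gram matrix $\Gamma$ is invertible. Then $X_{ij}=X_{i,[L]}\Gamma^{-1}X_{[L],j}$. So the $r(m)$ chosen entries in the first $L$ columns determine the other chosen entries, outside an event that contributes $O(1)$ to the entropy.
\end{proof}

By Lemma~\ref{lem:rank}, the numerator of both $C$ and $C_1$ is $(r(P)+o(1))\log q$.

\emph{Achievability:} Downloading $X$ from one server costs $(r(M)+o(1))\log q$. Alternatively, write each inner product with $\lceil\log_2q\rceil$ bits and use Lemma~\ref{lem:upper}(a). This costs at most $(d_M+o(1))\log q$, uniformly in $L$. Both schemes have batch size one.

\emph{Converse:} Lemmas~\ref{lem:lower} and~\ref{lem:rank} give $D\ge D(X_{S_0})\ge(d_{r(M)}-o(1))\log q$. This proves~\eqref{eq:field}.

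Write $r=r(M)$. The ratio of the two main terms is $\min(r,d_M)/d_r\le\min(r,d_\infty)/d_r$. It equals $1$ if $r\le P$. If $P\le r\le2P$, then by~\eqref{eq:BU} the right side, as a function of a real variable $r$, is largest at $r=d_\infty$. Its value there is $N^2/(N^2-N+1)\le4/3$. If $r\ge2P$, then~\eqref{eq:dm} bounds it by $(1-N^{-2})^{-1}\le4/3$.

Finally let $L\ge K$. Then $r(m)=m$ for $m\le M$, so both main terms are $P/d_M$. Since $\Delta\le6$, the numerator is $P\log q-O(1)$ uniformly in $L$. The second scheme above and~\eqref{eq:C} now give uniform convergence.\qed

\end{document}
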